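\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bmm}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Sparse Separability\\ in Hyperdimensional Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hyperdimensional (HD) computing often encodes data by a random linear map
from $\mathbb{R}^{n}$ to $\mathbb{R}^{d}$. A theorem of Thomas, Dasgupta, and Rosing
states that two classes separated by a margin $\gamma$ can, with high probability, be
separated using only $k$ coordinates of the encoding once
$d=\Omega(k\exp(n/(2k\gamma^{2})))$. In this note, we prove the theorem by bounding a
single moment. The proof is elementary, covers every $n$, $k$, and $\gamma$, and gives an
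explicit failure probability. It also improves the factor $1/(2\gamma^{2})$ in the
exponent to $2\ln(1/\gamma)$.
\end{abstract}

\section{Introduction}

Hyperdimensional (HD) computing represents data by long, randomly generated vectors and
processes them with very simple operations \citep{kanerva}. \citet{tdr} developed a
mathematical account of these representations, covering decoding, robustness to noise,
and learning.

Their paper contains many results and does not label one as principal. Most follow in a
few lines from expanding an inner product or applying a standard concentration
inequality. We take as the main theorem the one with which the paper culminates, and
which has its most involved proof: Theorem 23, on sparse classifiers for random projection
encodings. It says that a wide enough encoding, drawn without looking at the data,
contains $k$ coordinates that suffice to separate the classes. This is the kind of
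structure exploited by Winnow \citep{littlestone}.

The original argument collects $k$ rows of the projection matrix from a spherical cap
around the separating direction and averages them. One must then choose the cap, estimate
its measure, count the rows inside it, and control the cross terms in the average. Our
proof rests instead on two observations:
\begin{enumerate}
\itemsep0em
\item Removing from a vector its component along the best of $m$ random directions
multiplies the $2n$-th power of its length by at most $2/(m+1)$ on average.
\item When this is repeated $k$ times with fresh directions, the factors multiply.
\end{enumerate}
Markov's inequality then gives the theorem. The greedy procedure itself is the well-known
matching pursuit algorithm \citep{mallat}. We describe what we borrow from the literature
in Section~\ref{sec:prior}.

\section{Random Projection Encoding}

Let $\mathcal{S}^{n-1}$ be the unit sphere of $\mathbb{R}^{n}$ and $\|\cdot\|$ the
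Euclidean norm. Throughout, $\bmm{\Phi}\in\mathbb{R}^{d\times n}$ has independent rows
$\bmm{\Phi}^{(1)},\dots,\bmm{\Phi}^{(d)}$, each uniform on $\mathcal{S}^{n-1}$, and a
point $\bmm{x}$ is encoded as $\phi(\bmm{x})=\bmm{\Phi}\bmm{x}$.

A unit vector $\bmm{w}$ separates $\mathcal{X},\mathcal{X}'\subset\mathcal{S}^{n-1}$
\emph{with margin} $\gamma>0$ if $\langle\bmm{w},\bmm{x}\rangle\geq\gamma$ on
$\mathcal{X}$ and $\langle\bmm{w},\bmm{x}\rangle\leq-\gamma$ on
$\mathcal{X}'$.\footnote{\citet{tdr} write the minimum defining $\gamma$ over
$\mathcal{X}$ alone, but apply it to both classes in their Lemma 24. We read their
statement accordingly.} The sets may be infinite. They are \emph{separable using $k$
coordinates} if there are indices $i_{1},\dots,i_{k}$ and real weights
$c_{1},\dots,c_{k}$ such that $\sum_{j}c_{j}\phi(\bmm{x})_{i_{j}}$ is positive on
$\mathcal{X}$ and negative on $\mathcal{X}'$.

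We use three textbook facts about independent standard Gaussians $g_{0},\dots,g_{n}$. The
direction of $(g_{1},\dots,g_{n})$ is uniform on $\mathcal{S}^{n-1}$, and for all
$s\geq0$:
\begin{equation}
\label{eqn:gauss}
    \mathbb{P}(g_{0}^{2}+g_{1}^{2}\geq 2s)=e^{-s},
    \qquad
    \mathbb{E}\big[e^{-sg_{1}^{2}}\big]=(1+2s)^{-1/2}.
\end{equation}

\section{Sparse Classifiers on Random Projection Encodings}

We now state the theorem with all constants explicit.

\begin{theorem}
\label{thm:main}
Let $\mathcal{X},\mathcal{X}'\subset\mathcal{S}^{n-1}$ be separated by a unit vector
$\bmm{w}$ with margin $\gamma$, and let $1\leq k\leq d$. Then $\mathcal{X}$ and
$\mathcal{X}'$ are separable using $k$ coordinates, except with probability at most:
\begin{equation}
\label{eqn:failure}
    \gamma^{-2n}\left(\frac{2k}{d}\right)^{k}.
\end{equation}
In particular, for any $C>0$, the failure probability is at most $(2/C)^{k}(2/e)^{n}$
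provided:
\begin{equation}
\label{eqn:dimension}
    d\geq Ck\exp\left(\frac{n}{2k\gamma^{2}}\right).
\end{equation}
\end{theorem}

\noindent The second statement is Theorem 23 of \citet{tdr}. Already for $C=2$ the failure
probability is exponentially small in $n$, uniformly in $k$ and $\gamma$. It also tends to
zero as $C$ grows with $n$ fixed. We begin with a lemma describing one greedy step.

\begin{lemma}
\label{lemma:step}
Fix $\bmm{r}\in\mathbb{R}^{n}$ and let $\bmm{u}^{(1)},\dots,\bmm{u}^{(m)}$ be independent
and uniform on $\mathcal{S}^{n-1}$. Then:
\[
    \mathbb{E}\Big[\min_{i}\,
    \big\|\bmm{r}-\langle\bmm{r},\bmm{u}^{(i)}\rangle\bmm{u}^{(i)}\big\|^{2n}\Big]
    \leq\frac{2}{m+1}\,\|\bmm{r}\|^{2n}.
\]
\end{lemma}

\begin{proof}
The case $\bmm{r}=\bmm{0}$ is trivial, so by scaling and rotating we may take
$\bmm{r}=(1,0,\dots,0)$. The terms in the minimum are then independent copies of:
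\[
    Z=\left(\frac{Q}{g_{1}^{2}+Q}\right)^{n},
    \qquad\text{where } Q=g_{2}^{2}+\dots+g_{n}^{2}.
\]
Write $t\in(0,1]$ as $t=(1+a)^{-n}$ with $a\geq0$, so that $Z\leq t$ exactly when
$g_{1}^{2}\geq aQ$. If $g_{0}^{2}+g_{1}^{2}\geq2aQ$, then one of the two equally likely
events $g_{0}^{2}\geq aQ$ and $g_{1}^{2}\geq aQ$ occurs. Hence, by \eqref{eqn:gauss} and
the inequality $1+2a\leq(1+a)^{2}$:
\[
    2\,\mathbb{P}(Z\leq t)
    \geq\mathbb{P}(g_{0}^{2}+g_{1}^{2}\geq2aQ)
    =\mathbb{E}\big[e^{-aQ}\big]
    =(1+2a)^{-(n-1)/2}
    \geq t.
\]
The expected minimum is therefore
$\int_{0}^{1}\mathbb{P}(Z>t)^{m}\,dt\leq\int_{0}^{1}(1-t/2)^{m}\,dt\leq2/(m+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ disjoint blocks of $m=\lfloor d/k\rfloor$ rows of $\bmm{\Phi}$. Starting from
$\bmm{r}_{0}=\bmm{w}$, define for $j=1,\dots,k$:
\[
    c_{j}=\langle\bmm{r}_{j-1},\bmm{\Phi}^{(i_{j})}\rangle,
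    \qquad
    \bmm{r}_{j}=\bmm{r}_{j-1}-c_{j}\bmm{\Phi}^{(i_{j})},
\]
where $i_{j}$ is the first index in block $j$ that minimizes $\|\bmm{r}_{j}\|$. Since
$\sum_{j}c_{j}\bmm{\Phi}^{(i_{j})}=\bmm{w}-\bmm{r}_{k}$, every unit vector $\bmm{x}$
satisfies:
\begin{equation}
\label{eqn:error}
    \Big|\sum_{j}c_{j}\phi(\bmm{x})_{i_{j}}-\langle\bmm{w},\bmm{x}\rangle\Big|
    =|\langle\bmm{r}_{k},\bmm{x}\rangle|\leq\|\bmm{r}_{k}\|.
\end{equation}
So these $k$ coordinates separate the classes whenever $\|\bmm{r}_{k}\|<\gamma$.

Block $j$ is independent of $\bmm{r}_{j-1}$, and $m+1>d/k$. Applying
Lemma~\ref{lemma:step} conditionally on $\bmm{r}_{j-1}$ thus gives
$\mathbb{E}\|\bmm{r}_{j}\|^{2n}\leq(2k/d)\,\mathbb{E}\|\bmm{r}_{j-1}\|^{2n}$. By Markov's
inequality:
\[
    \mathbb{P}(\|\bmm{r}_{k}\|\geq\gamma)
    \leq\gamma^{-2n}\,\mathbb{E}\|\bmm{r}_{k}\|^{2n}
    \leq\gamma^{-2n}(2k/d)^{k},
\]
which is \eqref{eqn:failure}. Under \eqref{eqn:dimension}, this is at most
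$(2/C)^{k}(ye^{-y/2})^{n}$ with $y=1/\gamma^{2}$, and the maximum of $ye^{-y/2}$ is $2/e$.
\end{proof}

\subsection{Consequences for Dimension and Margin}

By \eqref{eqn:failure}, to succeed with probability $1-\delta$ it is enough to take:
\[
    d\geq2k\exp\left(\frac{2n\ln(1/\gamma)+\ln(1/\delta)}{k}\right).
\]
For fixed $n$, $k$, and $\delta$, this is polynomial in $1/\gamma$, whereas
\eqref{eqn:dimension} is exponential in $1/\gamma^{2}$. For example, let $n=50$, $k=25$,
and $\gamma=0.1$. Condition \eqref{eqn:dimension} with $C=2$ asks for more than $e^{100}$
coordinates, while \eqref{eqn:failure} shows that $d=10^{6}$ fails with probability at
most $2^{-25}$.

Unlike the plain sum used in the original argument, our classifier has unequal weights.
They are nonetheless small. By Pythagoras,
$c_{j}^{2}=\|\bmm{r}_{j-1}\|^{2}-\|\bmm{r}_{j}\|^{2}$, and so $\sum_{j}c_{j}^{2}\leq1$.
Applying Markov's inequality at any level $\epsilon\in(0,\gamma)$ and using
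\eqref{eqn:error}, we see that the classifier keeps a margin of at least
$\gamma-\epsilon$ in the encoded space, except with probability at most
$\epsilon^{-2n}(2k/d)^{k}$.

\subsection{Discussion and Comparison with Prior Work}
\label{sec:prior}

The only earlier argument we know for the separability theorem is that of \citet{tdr}.
From it we retain the reduction to approximating $\bmm{w}$ within distance $\gamma$, which
appears here as \eqref{eqn:error}. That argument averages rows from the cap
$\{\bmm{u}:\langle\bmm{u},\bmm{w}\rangle\geq1/(\gamma\sqrt{k})\}$, and it needs further
work to become a complete proof. The cap has positive measure only when $k\gamma^{2}>1$
(for $n\geq2$). The cross terms in the average are claimed to be controlled only with
probability $1/2$. The measure of the cap is replaced by a Gaussian approximation, and the
number of rows in it by its mean. The proof above has no threshold to choose, no cross
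terms, and no rows to count, and it treats all parameter values at once.

Repeatedly subtracting the best one-dimensional projection is due to \citet{mallat} in
the setting of sparse approximation. The analyses closest to ours come from lossy
compression. \citet{jeong} show that the residual decays geometrically for suitable
dictionaries of size exponential in $n$. Their result is asymptotic and invokes Wyner's
sphere covering lemma. \citet{vst} select one vector from each of several independent
blocks of a Gaussian matrix, and we use the same block structure. Their proof tracks the
deviations of vector norms, Gaussian maxima, and residual lengths through every stage, and
applies when the blocks are sufficiently large and numerous. \citet{mulayoff} show that,
for small $\gamma$ or small $k/n$, the smallest dictionary giving every unit vector a
$k$-term approximation with error $\gamma$ has size $n\gamma^{-(n/k-1)}$, up to factors
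polynomial in $n/k$. Their construction is block diagonal. A polynomial dependence on
$1/\gamma$ is thus already known in sparse approximation, and in their own settings these
works obtain an exponent about half of ours.

Two smaller ingredients are also borrowed. Iterating a conditional moment bound along
random projections is standard for the randomized Kaczmarz method \citep{strohmer,chen}.
Adjoining a second Gaussian in Lemma~\ref{lemma:step} is the classical comparison of a
square with a disc, and sharper tail bounds of this type are given by \citet{cote}. Our
contribution is to apply these ideas to the separability theorem with the moment of order
$2n$. At that order, the one-step bound $2/(m+1)$ does not depend on the dimension, and no
individual step has to succeed with high probability. This removes the need for Chernoff
bounds, covering arguments, and a union bound over the stages.

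\section{Conclusion}

Sparse separability of random projection encodings follows from $k$ greedy steps and one
application of Markov's inequality. The argument uses both the rotational symmetry of the
rows and the linearity of the encoding. Hardware implementations often give up one or both
by drawing $\bmm{\Phi}$ with entries $\pm1$ or by keeping only the signs of
$\bmm{\Phi}\bmm{x}$. It would be interesting to know what form the theorem takes for these
low-precision encodings, and whether it has an equally short proof.

\end{document}
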